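# Minimax rates and the cost of adaptation in bipartite ranking on the two-dimensional torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the global low noise assumption with parameter $\alpha$, plug-in ranking rules are known to achieve the classification rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ for $\beta$-Hölder regression functions. We study how far this rate can be improved when $d=2$ and $2/\beta<\alpha<1$. We assume that the regression function is periodic, that the marginal density is bounded above and below, and that the constant in the noise assumption is large enough. Except for finitely many $\alpha$ for each $\beta$, we determine the minimax exponent. It is built from the log canonical thresholds of plane curves and can be discontinuous in $\alpha$. For $\beta>7$, the rate is $n^{-\frac{41}{42}\frac{\beta}{\beta+1}}$ at $\alpha=10/21$ and $n^{-\frac{\beta}{\beta+1}+o(1)}$ for every larger $\alpha<1$. In a regime that includes the first of these cases, no rule is minimax for two values of $\beta$ at once, and we find the exact logarithmic cost of adapting to two values.

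**AMS 2000 subject classifications:** Primary 62F07, 62C20; secondary 62G08, 14B05.

**Keywords and phrases:** Ranking, minimax rates, adaptation, log canonical threshold.

## 1. Introduction

In nonparametric classification, the optimal rate depends on the smoothness of the regression function $\eta$ and on the mass that $\eta(X)$ puts near $1/2$. These two properties are usually treated as separate inputs [2]. Bipartite ranking involves every level of $\eta$, so its noise assumption is imposed at every level [7, 8]. It then applies at the critical values of $\eta$, where it interacts with smoothness.

Clémençon and Robbiano [8] obtained the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ under the strong density assumption. Robbiano [17] reached it adaptively, by aggregation, for $\alpha\beta\le d$, and stated a matching lower bound for $\alpha\beta\le1$. Later work treats surrogate losses [1], kernel methods [14] and active sampling [6]. We know of no published matching bounds for $\alpha\beta>d$, and of no result saying whether adaptation remains free there.

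Here we address both questions on the two-dimensional torus, for $2/\beta<\alpha<1$. In this range the noise assumption acts as a list of permitted singularities of $\eta$, and the worst permitted singularity sets the rate. The exponent is always larger than in [8, 17], and it jumps when the worst singularity leaves the list. For instance, the jump at $10/21=1/3+1/7$ is caused by $y^3+x^7$. When the worst singularity is concentrated at a point, the hardest task is to compare two critical values. This is a pointwise estimation problem, and adaptation then costs a logarithm.

The analytic tools come from the theory of oscillatory integrals. We use Varchenko's choice of coordinates [19], the semicontinuity theorem of Demailly and Kollár [9], and a stopping-scale argument modelled on Karpushkin's stability theorem for analytic phases [12]; see also [11, 16]. For a fixed analytic function, the link between thresholds and the law of its values is studied in [10]. We need estimates that are uniform over Hölder balls, and we prove them in full.

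Section 2 defines the model and the exponents. Section 3 gives a margin inequality for pairs, from which Section 4 derives the upper bound. Section 5 contains the lower bounds and the cost of adaptation. The longer proofs are in the appendices.

## 2. Theoretical background

### 2.1. Probabilistic setup and notations

The pair $(X,Y)$ takes values in $[0,1]^2\times\{-1,+1\}$, and $(X',Y')$ is an independent copy. We write $z=(x,y)$ for points of the plane and $\eta(z)=\mathbb P\{Y=1\mid X=z\}$. Periodic means $\mathbb Z^2$-periodic. The Lebesgue measure of $A$ is $|A|$, taken over one period for periodic sets. The letters $c,C$ denote positive constants that may change from line to line.

Let $\ell$ be the largest integer strictly below $\beta$, and let $C^\beta=C^{\ell,\beta-\ell}$. We denote by $T_zf$ the Taylor polynomial of degree $\ell$ of $f(z+\cdot)-f(z)$. The *order* of $f$ at $z$ is the lowest degree occurring in $T_zf$, and is infinite if $T_zf=0$. The class $\Sigma(\beta,L)$ consists of the $C^\ell$ functions with $|f(z+u)-f(z)-T_zf(u)|\le L\|u\|^\beta$ for all $z,u$. Its members with values in $[0,1]$ form a bounded set in $C^\beta$.

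### 2.2. Bipartite ranking

A ranking rule $r$ maps pairs of points to $\{-1,+1\}$, and its risk is $\mathbb P\{r(X,X')(Y'-Y)<0\}$. By [7], its excess risk is
$$\mathcal E(r)=\mathbb E\big[|\eta(X)-\eta(X')|\,\mathbb I\{r(X,X')(\eta(X')-\eta(X))<0\}\big].\tag{2.1}$$
The plug-in rule of an estimator $\hat\eta$ is $2\,\mathbb I\{\hat\eta(z')>\hat\eta(z)\}-1$.

### 2.3. Assumptions and exponents

Fix $L,C_0>0$ and $0<\mu_{\min}\le1\le\mu_{\max}$. Throughout the paper, $2/\beta<\alpha<1$.

**Definition 1.** The class $\mathcal P_{\alpha,\beta}$ consists of the distributions such that

1. $X$ has a density between $\mu_{\min}$ and $\mu_{\max}$ on $[0,1]^2$;
2. assumption **NA**($\alpha$) holds: $\mathbb P\{|\eta(X)-\eta(z)|\le t\}\le C_0t^\alpha$ for all $z$ and all $t\in[0,1]$;
3. $\eta$ is periodic and belongs to $\Sigma(\beta,L)$.

This is a subclass of the strong density class of [17]. Its minimax risk is $R_n=\inf_{r_n}\sup_{\mathcal P_{\alpha,\beta}}\mathbb E\,\mathcal E(r_n)$, where $r_n$ is based on $n$ independent observations.

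For positive weights $w=(w_1,w_2)$, the *$w$-degree* of $x^iy^j$ is $iw_1+jw_2$. We put $|w|=w_1+w_2$.

**Definition 2.** Let $\mathcal T$ be the set of sums $|w|$ for which two monomials $x^iy^j$ and $x^{i'}y^{j'}$, with $i<j$ and $i'>j'$, both have $w$-degree $1$. Let
$$K=\max\{2,\ \lfloor\beta/(\alpha\beta-1)\rfloor\},\qquad s_0=\max\Big\{\frac2\beta,\ \frac1{K+1}+\frac1\beta\Big\},$$
where $\lfloor\cdot\rfloor$ is the usual integer part.

We have $K<\beta$ and $s_0<\alpha$. The monomials $y^{2k}$ and $x^{2k}$ show that $1/k\in\mathcal T$ for every $k\geq 1$. The elements of $\mathcal T\cap(0,1]$ are the log canonical thresholds of plane curves [13, 19], although we do not need this fact.

**Lemma 3.** *(i) If $w$ is as in Definition 2 and $\alpha\le|w|<1/K$, then $w_1,w_2>1/\beta$. In particular, $\mathcal T\cap[\alpha,1/K]$ is finite.*

*(ii) The only element of $\mathcal T$ in $(7/15,1/2)$ is $10/21$.*

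When $\alpha\le1/K$, let $\lambda$ be the least element of $\mathcal T\cap[\alpha,1/K]$. We distinguish three regimes.

| Regime | Condition | $\kappa$ |
|---|---|---|
| ridge | $\alpha>1/K$ | $\min\{1,\alpha+1/K\}$ |
| point | $\alpha\le1/K$ and $\lambda<1/K$ | $2\lambda$ |
| tie | $\alpha\le1/K$ and $\lambda=1/K$ | $2/K$ |

In all three, $\kappa>\alpha$. We set
$$\rho=\frac{\beta(1+\kappa)}{2\beta+2}.$$

## 3. A margin inequality for pairs

### 3.1. Thresholds and models

For a polynomial $T$ vanishing at $0$, define
$$\operatorname{lct}_\beta(T)=\sup\{s:\ (|T(z)|+\|z\|^\beta)^{-2s}\text{ is integrable near }0\in\mathbb C^2\}.$$
Omitting $\|z\|^\beta$ gives the usual threshold $\operatorname{lct}(T)\le\operatorname{lct}_\beta(T)$. We put $\operatorname{lct}_\beta(f,z)=\operatorname{lct}_\beta(T_zf)$.

Theorem 0.2 of [9] states that $\sup\{s:e^{-2s\varphi}\text{ is integrable near }0\}$ is lower semicontinuous on plurisubharmonic functions $\varphi$, for the $L^1_{\rm loc}$ topology. Hence *both thresholds are lower semicontinuous in the coefficients of a polynomial of bounded degree.*

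A *change of variables* will mean a composition of real invertible affine maps and shears $(x,y)\mapsto(x,y+p(x))$, with $p$ a polynomial. Its Jacobian is constant. Both thresholds are invariant under changes of variables fixing $0$ and under multiplication by nonzero constants. Terms of degree above $\ell$ do not affect $\operatorname{lct}_\beta$.

A nonzero $w$-homogeneous polynomial of $w$-degree $e$ is *balanced* if its irreducible complex factors all have multiplicity at most $e/|w|$. A *model* is a nonzero real $w$-homogeneous polynomial $P$ of $w$-degree $1$, with $1/\beta<w_1\le w_2$, which is either balanced or a constant times $x^iy^j$ with $i<j$.

**Lemma 4** (Normal form). *(i) A balanced model has $\operatorname{lct}_\beta(P)=|w|\in\mathcal T$. A model $x^iy^j$ with $i<j$ has $\operatorname{lct}_\beta(P)=1/j+(1-i/j)/\beta\le|w|$.*

*(ii) Let $f$ be $C^\beta$ near $z$, with $T_zf\ne0$. There are a change of variables $\Phi$ with $\Phi(0)=z$ and a model $P$ such that $T_0(f\circ\Phi)-P$ has only terms of $w$-degree above $1$. Moreover $\operatorname{lct}_\beta(P)=\operatorname{lct}_\beta(f,z)$.*

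*(iii) For every $f$ that is $C^\beta$ near $z$, we have $|\{|f-f(z)|\le t\}|\ge c\,t^{\operatorname{lct}_\beta(f,z)}$ for small $t$.*

### 3.2. Stability

For a compactly supported $C^1$ function $a$, set
$$\omega(f,a;t)=\sup\Big\{\Big|\int\varphi'(f(z))\,a(z)\,dz\Big|:\ \varphi\in C^1(\mathbb R),\ |\varphi|\le t,\ |\varphi'|\le1\Big\}.$$
This is a dual form of the $L^1$ modulus of continuity of the image of $a\,dz$ under $f$, as used in [3]. It is subadditive in $a$, and $\omega(\theta f+b,a;t)=\omega(f,a;t/|\theta|)$. For $a\ge0$ and an interval $I$, a suitable $\varphi$ with $\varphi'\ge\mathbb I_I$ gives
$$\int_{\{f\in I\}}a\le\omega(f,a;|I|).\tag{3.1}$$

Let $f$ be $C^\beta$ on a neighbourhood $U$ of a compact set $S$. We call $f$ *$\sigma$-stable on $S$* if for every $M$ there are $r,C>0$ such that
$$\omega(g,a;t)\le C\|a\|_{C^1}t^\sigma\qquad(t>0)$$
whenever $a$ is supported in $S$, $\|g\|_{C^\beta(U)}\le M$ and $\|g-f\|_{C^\ell(U)}\le r$.

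We say that $f$ satisfies $H(s)$ at $z$ if its order at $z$ is at most $K$, or if $\operatorname{lct}_\beta(f,z)>s$. This is an open condition on $T_zf$.

**Proposition 5.** *Let $s\ge s_0$. If $f$ satisfies $H(s)$ on $S$, then $f$ is $\min\{s,1/K\}$-stable on $S$.*

To detect a logarithmic cost of adaptation, we also need the endpoint.

**Proposition 6.** *Let $s_0<\lambda<1/K$. Suppose that at each $z\in S$, the order of $f$ is at most $K$ or $\operatorname{lct}_\beta(f,z)\ge\lambda$. Then $f$ is $\lambda$-stable on $S$.*

### 3.3. The inequality

Assumption **NA**($\alpha$) alone bounds $\mathbb P\{|\eta(X)-\eta(X')|\le t\}$ by $C_0t^\alpha$. On our class the exponent improves from $\alpha$ to $\kappa$.

**Theorem 7** (Margin inequality). *In the ridge and point regimes,*
$$\sup_{\mathcal P_{\alpha,\beta}}\mathbb P\{|\eta(X)-\eta(X')|\le t\}\le Ct^\kappa\qquad(t>0).$$
*In the tie regime the same holds with any positive exponent below $\kappa$.*

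## 4. Minimax rates

Let $\hat\eta_h$ be the local polynomial estimator of [2], with degree $\ell$ and bandwidth $h$. By Theorem 3.2 of [2], under conditions 1 and 3 of Definition 1,
$$\mathbb P\{|\hat\eta_h(z)-\eta(z)|\ge\delta\}\le C_1\exp(-C_2nh^2\delta^2)\tag{4.1}$$
for all small $h$, all $\delta>C_3h^\beta$ and almost every $z$. The constants are uniform over the class.

**Theorem 8** (Upper bound). *Let $\hat r_n$ be the plug-in rule of $\hat\eta_h$ with $h=n^{-1/(2\beta+2)}$. In the ridge and point regimes,*
$$\sup_{\mathcal P_{\alpha,\beta}}\mathbb E\,\mathcal E(\hat r_n)\le Cn^{-\rho}.$$
*In the tie regime the bound is $n^{-\rho+o(1)}$.*

*Proof.* Put $\epsilon=h^\beta$ and $\Delta=|\eta(X)-\eta(X')|$. A pair is misranked only if the estimation error at one of its points is at least $\Delta/2$. By (2.1) and (4.1), $\mathbb E\,\mathcal E(\hat r_n)\le C\,\mathbb E[\Delta e^{-c\Delta^2/\epsilon^2}]$. Split according to the events $\Delta\le\epsilon$ and $2^j\epsilon<\Delta\le2^{j+1}\epsilon$, and apply Theorem 7. This gives $C\epsilon^{1+\kappa}$, with an arbitrarily small loss in the exponent in the tie regime. □

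## 5. Lower bounds

**Theorem 9** (A minimax lower bound). *Suppose that $\alpha$ is not of the form $1/k+1/\beta$ with an integer $3\le k<\beta$. If $C_0$ is large enough in terms of $\alpha,\beta,L$, then $R_n\ge cn^{-\rho}$ for large $n$. This holds even if $X$ is known to be uniform.*

For these parameters, $\rho$ is therefore the minimax exponent. Lemma 3(ii) identifies its last jump.

**Corollary 10.** *Let $\beta>7$, and let $C_0$ be large enough in terms of $\alpha,\beta,L$. Then*
$$\begin{aligned}R_n&\asymp n^{-\frac{41}{42}\frac\beta{\beta+1}}&&\text{if }\max\{\tfrac7{15},\tfrac13+\tfrac1\beta\}<\alpha\le\tfrac{10}{21},\\ R_n&=n^{-\frac\beta{\beta+1}+o(1)}&&\text{if }\tfrac{10}{21}<\alpha\le\tfrac12,\\ R_n&\asymp n^{-\frac\beta{\beta+1}}&&\text{if }\tfrac12<\alpha<1.\end{aligned}$$

For comparison, the bound of [8, 17] has $31/42$ in place of $41/42$ at $\alpha=10/21$, and it reaches $n^{-\beta/(\beta+1)}$ only at $\alpha=1$.

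The next result shows that in the point regime no method, aggregation included, attains the minimax rates adaptively.

**Theorem 11** (Cost of adaptation). *Let $(\alpha,\beta)$ be in the point regime and let $\beta'>\beta$. Then $(\alpha,\beta')$ is in the point regime with the same $\lambda$, and its exponent $\rho'$ exceeds $\rho$. Let $C_0$ be large enough in terms of $\alpha,\beta,\beta',L$.*

*(i) If $\sup_{\mathcal P_{\alpha,\beta'}}\mathbb E\,\mathcal E(r_n)=O(n^{-\rho-\delta})$ for some $\delta>0$, then for large $n$,*
$$\sup_{\mathcal P_{\alpha,\beta}}\mathbb E\,\mathcal E(r_n)\ge c\Big(\frac{\log n}n\Big)^\rho.$$

*(ii) There is a rule whose maximal expected excess risk is $O(n^{-\rho'})$ on $\mathcal P_{\alpha,\beta'}$ and $O((\log n/n)^\rho)$ on $\mathcal P_{\alpha,\beta}$.*

This is the phenomenon found by Lepski [15] for estimation at a point. Here it occurs for a loss integrated over all pairs. The change of measure in the proof follows Brown and Low [4].

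## 6. Conclusion

On the two-dimensional torus, with $2/\beta<\alpha<1$, ranking is polynomially faster than the classification formula predicts. The plug-in rule attains the minimax exponent whenever Theorem 9 applies, and in the point regime adaptation has a logarithmic cost.

We have not determined the factor $n^{o(1)}$ in the tie regime, or the exponent at the values excluded from Theorem 9. Boundaries and higher dimensions also need other arguments, because thresholds are not stable there. Consider $(x+y-\tau)^k$ on the positive quadrant, or $(\|z\|^2-\tau)^k$ in $\mathbb R^3$. The set $\{|f|\le t\}$ has measure of order $t^{2/k}$, respectively $t^{3/(2k)}$, when $\tau=0$, but of order $t^{1/k}$ for every $\tau>0$.

## Appendix A: Proofs

Write $D_\theta(x,y)=(\theta^{w_1}x,\theta^{w_2}y)$. Let $B$ be the closed unit disc. Let $\chi$ be a smooth cutoff supported in $B$ and equal to $1$ on $B/2$.

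If $1/\beta<w_1\le w_2$ and $g$ ranges over a bounded set of $C^\beta$, Taylor's formula gives, as $\theta\to0$,
$$\theta^{-1}\big(g-g(0)-T_0g\big)\circ D_\theta=O(\theta^{\beta w_1-1})\quad\text{in }C^\beta\text{ on bounded sets}.\tag{A.1}$$

The irreducible factors of a $w$-homogeneous polynomial are among $x$, $y$ and $y^p-\zeta x^q$, where $w_2/w_1=q/p$ in lowest terms and $\zeta\in\mathbb C\setminus\{0\}$. Away from the origin, their zero sets are smooth and disjoint.

### Proof of Lemma 3

(i) Since $j>1/|w|>K$, we have $w_2\le1/j\le1/(K+1)$. Hence $w_1\ge\alpha-1/(K+1)>1/\beta$, and symmetrically $w_2>1/\beta$. Both monomials thus have ordinary degree below $\beta$, which leaves finitely many choices.

(ii) Put $u=j-i$ and $v=i'-j'$, and assume by symmetry that $i\ge j'$. Solving for $w$ gives
$$m:=\frac1{|w|}=\frac{uv+iv+j'u}{u+v}=i+\frac{u(i'-i)}{u+v},$$
and $i<m<i'$. We look for values $2<m<15/7$.

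- If $i\ge3$, then $m>3$. If $i=2$, then $m\ge2+(i'-2)/(i'+1)\ge9/4$.
- If $i=j'=1$, then $m=1+uv/(u+v)$, whose least value above $2$ is $11/5$.
- If $i=1$ and $j'=0$, then $m$ is nondecreasing in $u$ and $v$, and $m>2$ means $(u-1)(v-2)>2$. The minimal pairs $(2,5),(3,4),(4,3)$ give $m\ge15/7$.
- If $i=j'=0$, then $|w|=1/u+1/v$. Its two largest values below $1/2$ are $10/21$ and $11/24<7/15$. □

### Proof of Lemma 4

We begin with two bounds. First,
$$\operatorname{lct}(P)\ge|w|/e\quad\text{if $P$ is balanced of $w$-degree }e.\tag{A.2}$$
Indeed, for $s<|w|/e$, the function $|P|^{-2s}$ is locally integrable away from $0$. Its integrals over the images of a fixed shell under $D_\theta$, $\theta=2^{-k}$, are proportional to $\theta^{2|w|-2se}$ and so are summable.

Second, if all terms of $T$ have $v$-degree at least $1$, then
$$\operatorname{lct}(T)\le|v|,\qquad\text{and}\qquad\operatorname{lct}_\beta(T)\le|v|\ \text{ if }v_1,v_2\ge1/\beta.\tag{A.3}$$
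To see this, integrate over the polydisc $|x|\le\theta^{v_1}$, $|y|\le\theta^{v_2}$. On it $|T|=O(\theta)$, and also $\|z\|^\beta=O(\theta)$ in the second case.

(i) For a balanced model, (A.2) and (A.3) give $\operatorname{lct}_\beta=|w|$. The multiplicities of $x$ and $y$ are at most $1/|w|$. If one of them equals $1/|w|$, this number is an integer. Otherwise $P$ has a term with $i<j$ and a term with $i>j$. In both cases $|w|\in\mathcal T$.

For $x^iy^j$ with $i<j$, the upper bound is (A.3) with $v=(1/\beta,(1-i/\beta)/j)$. For the lower bound, the weighted arithmetic-geometric mean inequality gives
$$|x^iy^j|+|x|^\beta\ge|xy|^{j\beta/(\beta+j-i)}=|xy|^{1/|v|}.$$
Finally, $|w|=1/j+(1-i/j)w_1\ge|v|$.

(ii) We run Varchenko's algorithm on $T=T_zf$, stopping at the weight $1/\beta$. At every stage, all terms of $T$ have $w$-degree at least $1$, and $P$ denotes the part of $w$-degree $1$. Start with $w=(1/k,1/k)$, where $k$ is the order of $f$ at $z$. Stop whenever $P$ is balanced.

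An unbalanced $P$ has a factor of multiplicity above $1/|w|$, and this factor has $w$-degree below $|w|\le2w_2$. It is real, since otherwise its product with its conjugate would have the same multiplicity and $w$-degree at least $2w_2$. At the first stage it is linear. At later stages it is not $x$, as shown below, so it is $y$ or $y-\zeta x^q$. A $w$-homogeneous change of variables turns it into $y$.

The term of $P$ with the least power of $y$ is now $x^iy^j$ with $i<1/|w|<j$. Decrease $w_1$ while keeping $iw_1+jw_2=1$. At first, $x^iy^j$ becomes the only term of $w$-degree $1$. Terms with a higher power of $y$ keep a $w$-degree above $1$ throughout the motion. There are two cases.

- Another term reaches $w$-degree $1$ while $w_1>1/\beta$. We then begin a new stage. In the new $P$, the factor $x$ has multiplicity $i<1/|w|$.
- The weights reach $v=(1/\beta,(1-i/\beta)/j)$ without this happening. We then stop, and take the term in $x^iy^j$ as the model, with any intermediate weights.

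At each new stage, $w$ is determined by two monomials of ordinary degree below $\beta$, and $w_1$ has decreased. So the algorithm ends. If it ends with a balanced model, put $v=w$.

In the final coordinates, (A.3) gives $\operatorname{lct}_\beta(T)\le|v|=\operatorname{lct}_\beta(P)$. Since $\theta^{-1}T\circ D_\theta\to P$, semicontinuity gives the reverse inequality.

(iii) In the final coordinates, $|f-f(z)|=O(\theta)$ on the real box $|x|\le\theta^{v_1}$, $|y|\le\theta^{v_2}$, which has area $4\theta^{|v|}$. If $T_zf=0$, then $\operatorname{lct}_\beta(f,z)=2/\beta$ and we use $v=(1/\beta,1/\beta)$. □

We record a consequence of (i).

**(M)** *In a model with $\operatorname{lct}_\beta>s_0$, every factor has multiplicity at most $K$, and the order at every point other than $0$ is at most $K$. If the model is not balanced, then $\operatorname{lct}_\beta>1/K$.*

Indeed, $1/|w|<K+1$ in the balanced case. In the other case $1/j+1/\beta>s_0$, which forces $j\le K$. At points where $P\ne0$, Euler's identity shows that the order is $1$.

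### Proof of Proposition 5

Put $\sigma=\min\{s,1/K\}$. Since $\omega(g,a;t)\le\int|a|$, the estimates below are trivial for $t\geq1$.

*Step 1: a function of order at most $K$ on $S$ is $1/K$-stable on $S$.* This is van der Corput's argument. By a partition of unity, a rotation and Fubini's theorem, it suffices to treat functions $g$ on an interval with $|g^{(k)}|\ge c$ for some $k\le K$. Let $\|a\|_{C^1}\le1$.

If $k=1$, write $\varphi'(g)a=(\varphi\circ g)'\,a/g'$ and integrate by parts. Since $\beta>2$, the result is $O(t)$.

If $k\ge2$, the set $\{|g'|\le\delta\}$ has length $O(\delta^{1/(k-1)})$, by the one-dimensional sublevel set lemma [5]. Its complement consists of boundedly many intervals on which $g'$ is monotone. On these, integration by parts gives $O(t/\delta)$. Taking $\delta=t^{1-1/k}$ gives $O(t^{1/k})$.

*Step 2: a compact family of models.* A *copy* of $P$ is a polynomial $b^{-1}P\circ\Phi'$, where $b\ne0$ and $\Phi'$ is a change of variables fixing $0$. We construct a compact set $\mathcal M$ of models with $\operatorname{lct}_\beta>s$, such that every model with $\operatorname{lct}_\beta>s$ has copies arbitrarily close to $\mathcal M$.

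There are finitely many monic monomial models. Include those with $\operatorname{lct}_\beta>s$. The models that are not monomials involve finitely many weights, so we may fix $w$ with $|w|>s$. Put $m=1/|w|$.

If $x$ or $y$ has multiplicity exactly $m$ in $P$, then $P(\tau x,y/\tau)$ tends to a nonzero multiple of $x^my^m$ as $\tau\to0$ or $\tau\to\infty$. So assume that both multiplicities are below $m$. We normalize $P$ in such a way that every limit of normalized polynomials is balanced.

Suppose that $w_2/w_1$ is not an integer. Choose $\tau$ so that, in $P(\tau x,y/\tau)$, the largest coefficient with $i<j$ and the largest with $i>j$ have the same modulus. Then scale to norm one. Any limit contains $x^my^m$ or terms of both kinds, so $x$ and $y$ have multiplicity at most $m$ in it. Its other factors have $w$-degree at least $2w_2\ge|w|$. The limit is therefore balanced.

Suppose that $q=w_2/w_1$ is an integer, and put $k=\lfloor m\rfloor+1$. The polynomial $P(1,y)$ has at least $k$ roots counted with multiplicity, and no root of multiplicity $k$ or more. Take a smallest closed disc with real centre that contains $k$ roots. Its radius is positive. Make it the unit disc by a real substitution $y\mapsto\tau y+\zeta x^q$, and scale to norm one.

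By Hurwitz's theorem, for any limit $P_\infty$, the polynomial $P_\infty(1,y)$ has at least $k$ roots. Hence $x$ has multiplicity below $m$ in $P_\infty$. By minimality of the disc, no real root has multiplicity $k$ or more. The same holds for nonreal roots, because $2kw_2>1$. The limit is again balanced.

Adding the closures of these normalized families gives $\mathcal M$.

*Step 3: one rescaling.* By (M), the elements of $\mathcal M$ satisfy $H(s)$ everywhere. Let $\mathcal F$ be the set of functions within distance $r_0$ of $\mathcal M$ in $C^\beta(2B)$. Choose $r_0$ so small that they all satisfy $H(s)$ on $B$. The set $\mathcal F$ is compact in $C^\ell(2B)$. For $\tau>0$, define the finite quantity
$$A(\tau)=\sup\{t^{-\sigma}\omega(g,a;t):\ t\ge\tau,\ g\in\mathcal F,\ \operatorname{supp}a\subset B,\ \|a\|_{C^1}\le1\}.$$

Let $f$ satisfy $H(s)$ on $S$, and fix $M$. We claim that there are $r$ and $C$, independent of $\tau$, such that
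$$t^{-\sigma}\omega(g,a;t)\le C+\tfrac12A(\tau)\tag{A.4}$$
whenever $t\ge\tau$, $\|g\|_{C^\beta}\le M$, $\|g-f\|_{C^\ell}\le r$, $\operatorname{supp}a\subset S$ and $\|a\|_{C^1}\le1$.

Let $Z\subset S$ be the closed set of points where $f$ has order above $K$. For $z\in Z$ we have $\operatorname{lct}_\beta(f,z)>s\ge2/\beta$, so $T_zf\ne0$. Take $\Phi,P,w$ from Lemma 4. By (A.1),
$$\theta^{-1}\big(f\circ\Phi\circ D_\theta-f(z)\big)\to P\quad\text{in }C^\beta\text{ on bounded sets}.$$
Applying this on a shell around $0$ and using (M), we see that $z$ is isolated in $Z$. Thus $Z$ is finite.

For each $z\in Z$, choose a copy $b^{-1}P\circ\Phi'$ within $r_0/2$ of $\mathcal M$, and put
$$\Psi_z=\Phi\circ D_\theta\circ\Phi',\qquad g_z=(b\theta)^{-1}\big(g\circ\Psi_z-g(z)\big).$$
By (A.1), $g_z\in\mathcal F$ if first $\theta$ and then $r$ are chosen small enough. The Jacobian of $\Psi_z$ is a constant times $\theta^{|w|}$, and $\chi\cdot(a\circ\Psi_z)$ is bounded in $C^1$ uniformly in $\theta$. Hence, once $|b|\theta\le1$,
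$$\omega\big(g,a\cdot(\chi\circ\Psi_z^{-1});t\big)\le C_z\,\theta^{|w|-\sigma}A(\tau)\,t^\sigma,$$
where $C_z$ depends on neither $\theta$ nor $\tau$.

Since $|w|>s\ge\sigma$, we can fix $\theta$ so that these bounds sum to at most $A(\tau)t^\sigma/2$ and the cutoffs have disjoint supports. The remaining part of $a$ is supported in a fixed compact subset of $S\setminus Z$, where Step 1 applies. This proves (A.4).

*Step 4: conclusion.* Apply (A.4) with $S=B$ to each $f\in\mathcal F$, and extract a finite cover of $\mathcal F$. This gives $A(\tau)\le C+A(\tau)/2$, so $A(\tau)$ is bounded independently of $\tau$. Inserting this bound in (A.4) and letting $\tau\to0$ proves the proposition. □

### Proof of Proposition 6

Let $P$ be a model with $\operatorname{lct}_\beta(P)=\lambda$. By (M), it is balanced, $|w|=\lambda$, and its multiplicities are at most $K<1/\lambda$. Since $K<1/\lambda<K+1$, it is not a monomial, so $w$ is rational. Let $\mathcal G$ be the group of maps $(x,y)\mapsto(x+b,y+p(x))$ with $\deg p<w_2/w_1$. Distances in $\mathcal G$ are measured by coefficients.

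**Lemma 12** (Rigidity). *Let $F=P+Q$, where $Q$ is real and has only terms of $w$-degree below $1$. Either $F$ satisfies $H(\lambda)$ on $\mathbb R^2$, or $F\circ\Psi-P$ is constant for some $\Psi\in\mathcal G$.*

*Proof.* Suppose that $H(\lambda)$ fails at some point. After translating and subtracting a constant, we may assume that this point is $0$ and that $F(0)=0$.

Write $\deg_wG$ for the largest $w$-degree of a term of $G$. If $G(0)=0$ and the top part of $G$ is balanced, then
$$\operatorname{lct}(G)\ge\lambda/\deg_wG.\tag{A.5}$$
This follows from (A.2) and semicontinuity, because $\theta^{\deg_wG}G\circ D_{1/\theta}$ tends to the top part as $\theta\to0$.

In particular $\operatorname{lct}_\beta(F)=\lambda$. By Lemma 4 and (M), there are coordinates $(u,v)$ at $0$ in which $F$ has a balanced model, with rational weights $w_1'\le w_2'$ and $|w'|=\lambda$. Let $o(G)$ be the least $w'$-degree of a term of $G$ in these coordinates. Thus $o(F)=\deg_wF=1$.

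For any nonzero polynomial $G$, the top part of $F^NG$ is balanced when $N$ is large, because $K<1/\lambda$. By (A.5) and (A.3),
$$\frac\lambda{N+\deg_wG}\le\operatorname{lct}(F^NG)\le\frac\lambda{N+o(G)}.$$
So $o(G)\le\deg_wG$. Both sides are additive under products, so equality holds for every factor of $F$. Let $F_0$ be the product of the distinct irreducible factors of $F$, and put $e=o(F_0)=\deg_wF_0$. These factors have multiplicity at most $K$ in $F$, as one sees from the top part. Hence $e\ge1/K>\lambda$.

Let $\mu$ be the Milnor number of $F_0$ at $0$, that is, the intersection multiplicity of its two partial derivatives. It is independent of the coordinates, and it is finite because $F_0$ is reduced. We have
$$\frac{(e-w_1')(e-w_2')}{w_1'w_2'}\le\mu\le\frac{(e-w_1)(e-w_2)}{w_1w_2}.$$
For the right inequality, take integers $(p,q)$ proportional to $w$ and substitute $(x^p,y^q)$ in $\partial_xF_0$ and $\partial_yF_0$. This multiplies their intersection multiplicity by $pq$, and Bézout's theorem applies. For the left inequality, make the corresponding substitution in $\partial_uF_0$ and $\partial_vF_0$, and bound the intersection multiplicity below by the product of the orders of vanishing.

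The two sides equal $1+e(e-\lambda)/(w_1'w_2')$ and $1+e(e-\lambda)/(w_1w_2)$. Hence $w_1'w_2'\ge w_1w_2$, and so $w_1'\ge w_1$. On the other hand, $w_1'\le o(x)\le\deg_wx=w_1$. Therefore $w'=w$ and $o(x)=w_1$.

If $w_1=w_2$, the order of $F$ at $0$ equals its degree, and $F=P$. Otherwise, $o(x)=w_1$ implies that $\partial x/\partial u\ne0$ at $0$. So $v$ is a unit times $y-\phi(x)$, for a real analytic $\phi$ with $\phi(0)=0$. Let $p$ consist of the terms of $\phi$ of degree below $w_2/w_1$, and let $\Psi(x,y)=(x,y+p(x))$. All terms of $u\circ\Psi$ and $v\circ\Psi$ have $w$-degree at least $w_1$ and $w_2$ respectively. So $F\circ\Psi$ has no term of $w$-degree below $1$. Its top part is $P$, and thus $F\circ\Psi=P$. □

We now prove the proposition. Fix $M$. By a partition of unity, it is enough to treat amplitudes $a$ supported near one point. Proposition 5 covers the points where $H(\lambda)$ holds. At any other point, Lemma 4 lets us assume that the point is $0$ and that $T_0f$ equals $P$ plus terms of $w$-degree above $1$, with $P$ as above.

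Suppose that the estimate fails in every neighbourhood of $0$. Then there are functions $f_n\to f$ in $C^\ell$, bounded in $C^\beta$, amplitudes $a_n$ bounded in $C^1$ with supports shrinking to $0$, and numbers $t_n\to0$, such that
$$t_n^{-\lambda}\omega(f_n,a_n;t_n)\to\infty.\tag{A.6}$$

*Choice of a centre and a scale.* For $\Psi\in\mathcal G$ and $\theta>0$, put
$$f_n^{\Psi,\theta}=\theta^{-1}\big(f_n\circ\Psi\circ D_\theta-f_n(\Psi(0))\big).$$
Let $Q_n^{\Psi,\theta}$ be the part of $T_0f_n^{\Psi,\theta}$ of $w$-degree below $1$. By (A.1),
$$f_n^{\Psi,\theta}-Q_n^{\Psi,\theta}\to P\quad\text{in }C^\beta\text{ on bounded sets, as }(n,\Psi,\theta)\to(\infty,\mathrm{id},0).\tag{A.7}$$

Choose $\gamma>0$ such that $D_\theta\circ\Psi\circ D_\theta^{-1}=\mathrm{id}+O(\theta^{2\gamma})$ for each $\Psi\in\mathcal G$. Choose $\bar\theta_n\to0$ with $\bar\theta_n\ge t_n$ and $\|Q_n^{\mathrm{id},\bar\theta_n}\|\le1$. The pairs $(\Psi,\theta)$ satisfying
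$$\theta\ge t_n,\qquad\|Q_n^{\Psi,\theta}\|\le1,\qquad\|\Psi-\mathrm{id}\|+\theta^\gamma\le\bar\theta_n^\gamma\tag{A.8}$$
form a nonempty compact set. Let $(\Psi_n,\theta_n)$ be such a pair with the least $\theta$. Along a subsequence, $f_n^{\Psi_n,\theta_n}$ converges in $C^\beta$ on bounded sets to a polynomial $F=P+Q$ as in Lemma 12.

*The shells.* Put $\vartheta_j=2^jR\theta_n$, with $R$ large and fixed. Split $a_n\circ\Psi_n$ using
$$1=\chi\circ D_{1/\vartheta_0}+\sum_{j\ge1}(\chi-\chi\circ D_2)\circ D_{1/\vartheta_j}.$$
Only terms with $\vartheta_j=o(1)$ contribute. The polynomials $Q_n^{\Psi_n,\vartheta_j}$ are uniformly small when $R$ is large. On the support of $\chi-\chi\circ D_2$, the model $P$ is $1/K$-stable, by (M) and Step 1 above. So, by (A.7), the terms with $j\ge1$ contribute at most
$$C\sum_{j\ge1}\vartheta_j^\lambda(t_n/\vartheta_j)^{1/K}\le Ct_n^\lambda.$$

*The central term.* It equals $\theta_n^\lambda\,\omega(f_n^{\Psi_n,\theta_n},\tilde a_n;t_n/\theta_n)$, where $\tilde a_n$ is bounded in $C^1$ and supported in $D_RB$. This is $O(t_n^\lambda)$ if $\theta_n\le2t_n$. By Proposition 5, it is also $O(t_n^\lambda)$ if $F$ satisfies $H(\lambda)$ everywhere.

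Therefore (A.6) and Lemma 12 imply that $\theta_n>2t_n$ for large $n$, and that $F\circ\Psi-P$ is constant for some $\Psi\in\mathcal G$. Put $\Psi_n'=\Psi_n\circ D_{\theta_n}\circ\Psi\circ D_{\theta_n}^{-1}$. Then $f_n^{\Psi_n',\theta_n/2}\to P$, so $Q_n^{\Psi_n',\theta_n/2}\to0$. Moreover $\|\Psi_n'-\Psi_n\|=O(\theta_n^{2\gamma})$, which is eventually below $\theta_n^\gamma-(\theta_n/2)^\gamma$. Thus $(\Psi_n',\theta_n/2)$ satisfies (A.8), contradicting the minimality of $\theta_n$. □

### Proof of Theorem 7

The regression functions of the class satisfy $|\{\eta\in I\}|\le C|I|^\alpha$ for all intervals $I$. Their closure in $C^\ell$ is compact and bounded in $C^\beta$, and it satisfies the same inequality. By Lemma 4(iii), every $f$ in this closure has $\operatorname{lct}_\beta(f,z)\ge\alpha>s_0$ at every point.

In the ridge regime, Proposition 5 with $s=\max\{s_0,1/K\}$ shows that $f$ is $\sigma$-stable with $\sigma=1/K$.

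In the other regimes, Lemma 4 and (M) show that $\operatorname{lct}_\beta(f,z)$ belongs to $\mathcal T$ or exceeds $1/K$. So it is at least $\lambda$. Hence $f$ is $\sigma$-stable with $\sigma=\lambda$ in the point regime, and with any $\sigma\in[s_0,\lambda)$ in the tie regime.

Let $\nu$ be the image under $\eta$ of Lebesgue measure on the torus. By compactness and a partition of unity, uniformly over the class,
$$\Big|\int\varphi'\,d\nu\Big|\le Ct^\sigma\quad\text{whenever }|\varphi|\le t,\ |\varphi'|\le1.\tag{A.9}$$
Put $\alpha'=\alpha$ in the ridge regime and $\alpha'=\sigma$ otherwise. Then $\nu(I)\le C|I|^{\alpha'}$, by **NA**($\alpha$) or by (3.1).

We have $\alpha'+\sigma\ne1$. Indeed, in the ridge regime this sum exceeds $1$ if $K=2$, and is at most $2/K+1/\beta<1$ if $K\ge3$. In the other regimes it is $2\sigma<1$.

Take a smooth compactly supported $\psi\ge\mathbb I_{[-1,1]}$, and put
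$$G(t)=\iint\psi\big((u-v)/t\big)\,d\nu(u)\,d\nu(v).$$
The function $\psi-\frac12\psi(\cdot/2)$ has integral zero, so it has a compactly supported primitive $\Xi$. Hence
$$G(t)-\tfrac12G(2t)=\int\varphi'\,d\nu,\qquad\text{where }\varphi(u)=t\int\Xi\big((u-v)/t\big)\,d\nu(v).$$
Here $|\varphi|\le Ct^{1+\alpha'}$ and $|\varphi'|\le Ct^{\alpha'}$. By (A.9), $G(t)\le\frac12G(2t)+Ct^{\alpha'+\sigma}$. Iterating up to scale $1$ gives $G(t)\le Ct^{\min\{1,\alpha'+\sigma\}}$. The probability in the theorem is at most $\mu_{\max}^2G(t)$. □

## Appendix B: Lower bounds

We take $X$ uniform and put $\epsilon=h^\beta$, with $h$ small. We construct periodic functions $f$ such that, uniformly in $h$,
$$\|f\|_{C^\beta}\le C,\qquad|\{f\in I\}|\le C|I|^\alpha\ \text{ for all intervals }I.\tag{B.1}$$
For a small fixed $c_0>0$, the function $\eta=\frac12+c_0f$ then has values in $[\frac14,\frac34]$. It defines an element of $\mathcal P_{\alpha,\beta}$ if $C_0$ is large enough.

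Suppose that two such functions differ by $O(\epsilon)$ on a set of area $O(h^2)$ and agree elsewhere. The laws $\mathbb P_+$ and $\mathbb P_-$ of the corresponding samples satisfy
$$\mathbb E_-\big[(d\mathbb P_+/d\mathbb P_-)^2\big]\le\exp(Cnh^2\epsilon^2).\tag{B.2}$$
If $h\asymp n^{-1/(2\beta+2)}$, the right side is bounded. The two error probabilities of any test between $\mathbb P_+$ and $\mathbb P_-$ then have a sum bounded below by a positive constant [18, Chapter 2].

We also use Assouad's argument in the following form, for $h\asymp n^{-1/(2\beta+2)}$. Let the functions $f_\xi=f_0+\epsilon\sum_i\xi_i\psi_i$, with $\xi_i=\pm1$, satisfy (B.1). Assume that the $\psi_i$ are nonnegative, uniformly bounded, and nonzero on disjoint sets of area $O(h^2)$. Put
$$\Gamma=\Big\{(z,z'):\ \sum_i\psi_i(z)\ge1,\ \ \sum_i\psi_i(z')=0,\ \ |f_0(z)-f_0(z')|\le\epsilon/2\Big\}.$$
For a pair in $\Gamma$, the correct order is decided by a single sign $\xi_i$, and an error costs at least $c_0\epsilon/2$. Averaging (2.1) over $\xi$ gives
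$$R_n\ge c\,\epsilon\,|\Gamma|.\tag{B.3}$$

### Proof of Theorem 9

**The point regime.** Take two monomials that realize $\lambda$ in Definition 2, and put $P=x^iy^j+x^{i'}y^{j'}$. In $P$, the factors $x$ and $y$ have multiplicities $i,j'<1/\lambda$, and the other factors are simple. By Lemma 3(i), after exchanging the variables if necessary, $P$ is a balanced model with $|w|=\lambda$.

Fix two points $z_1,z_2$ of the torus. Let $\chi_1,\chi_2$ be smooth cutoffs with values in $[0,1]$ and small disjoint supports, equal to $1$ exactly on closed discs centred at these points. Put
$$f_0=\chi_1P(\cdot-z_1)+\chi_2P(\cdot-z_2)+(1-\chi_1-\chi_2)g,$$
where $g$ is a trigonometric polynomial of degree one. The value and gradient of $g$ at any given point can be prescribed freely. So, by the transversality theorem, $f_0$ has only nondegenerate critical points outside the discs for almost every $g$. For such a $g$, by (M), the order of $f_0$ is at most $K$ except at $z_1$ and $z_2$.

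Define
$$f_-=f_0-\epsilon\chi_1,\qquad f_+=f_-+2\epsilon\,\chi\big((\cdot-z_1)/h\big).$$
These functions are bounded in $C^\beta$ and tend to $f_0$ in $C^\ell$ as $h\to0$. Proposition 6 and (3.1) give (B.1), even with the exponent $\lambda\ge\alpha$.

Let $B_k=z_k+D_{c\epsilon}B$, with $c$ so small that $|f_0|\le\epsilon/4$ on both sets. Their diameter is $O(\epsilon^{w_1})=o(h)$, since $\beta w_1>1$. On $B_1\times B_2$ we therefore have
$$f_+(z)-f_+(z')\ge\epsilon/2,\qquad f_-(z)-f_-(z')\le-\epsilon/2.$$
So for every rule $r$, the two excess risks satisfy
$$\mathcal E_+(r)+\mathcal E_-(r)\ge\tfrac12c_0\,\epsilon\,|B_1||B_2|=c_1\epsilon^{1+2\lambda}.\tag{B.4}$$
Take $h=n^{-1/(2\beta+2)}$, and apply the testing bound to the event $\{\mathcal E_-(r_n)\ge\frac12c_1\epsilon^{1+2\lambda}\}$. This gives $R_n\ge cn^{-\rho}$.

**The tie regime, and the ridge regime with $K\ge3$.** Put $s=\max\{0,\alpha-1/K\}$. The hypothesis of the theorem gives $s<1/\beta$. We have $\kappa=s+2/K$ and $\alpha\le s+1/K<1$. We build a ridge whose height follows a Cantor-type function, in the manner of Whitney [20].

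If $s>0$, let $v=2^{-1/s}$, $\varrho=2v^{1/\beta}<1$ and $l_j=2^{-j}(1+\varrho^j)/4$. Start from $[0,\frac12]$. From each interval of generation $j$, remove a central gap so as to leave two intervals of length $l_{j+1}$. This gap, said to be of generation $j$, has length $v^{j/\beta}(1-\varrho)/4$. Stop at a generation $m$ with $v^m\asymp n^{-\beta/(2\beta+2)}$. If $s=0$, take $m=0$ and $l_0=\frac12$.

Since $s<1/\beta$, we can choose $h\asymp n^{-1/(2\beta+2)}$ such that $l_m/h$ is an integer. Then $l_m\asymp\epsilon^s$. Cut the intervals of generation $m$, whose total length is at least $1/4$, into cells of length $h$.

Let $u\in[0,1]$ denote the relative position in a gap or a cell. We define two even periodic functions by their values on $[0,\frac12]$.

- The function $g$ vanishes at $0$ and is constant on each interval of generation $m$. It rises by $v^j$ across each gap of generation $j$, with derivative proportional to $(u(1-u))^{\beta-1}$.
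- The function $\psi$ equals $(6u(1-u))^\beta$ on each cell and vanishes on the gaps.

By the choice of the lengths, $g$ and $\epsilon\psi$ are bounded in $C^\beta$. We claim that for $b\in\{1,2,3\}$ and any interval $I$ of length $t\le1$,
$$|\{x:\ g(x)+b\epsilon\psi(x)\in I\}|\le Ct^s.\tag{B.5}$$

This is trivial if $s=0$. Otherwise choose $j\le m$ with $v^j\asymp\max\{t,\epsilon\}$, taking $j=m$ if $t<\epsilon$. The images under $g$ of distinct intervals of generation $j$ are at least $v^{j-1}$ apart. So the set in (B.5) meets boundedly many of these intervals, and boundedly many gaps of earlier generations. A gap of generation $i<j$ contributes at most
$$C2^{-i}(t/v^i)^{1/\beta}\le C2^{-i}(t/v^i)^s=Ct^s.$$
An interval contributes at most $l_j\le Ct^s$ if $t\ge\epsilon$, and at most $Cl_m(t/\epsilon)^{1/\beta}\le Ct^s$ if $t<\epsilon$. This proves (B.5).

Let $\zeta$ be a smooth periodic function equal to $y^K$ near $0$, whose other critical points are nondegenerate. Let $\chi_0(y)=\chi(0,y)$. On $[-\frac12,\frac12]^2$, define
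$$f_\xi(x,y)=\zeta(y)+g(x)+\epsilon\psi(x)\big(2+\xi(x)\chi_0(y/h)\big).$$
Here $\xi(x)$ is a sign on each cell of $[0,\frac12]$ and is zero elsewhere. These functions are periodic and bounded in $C^\beta$.

Fix $x$. For $|y|\le h/2$ we have $f_\xi(x,y)-f_\xi(x,0)=y^K$. Since $\epsilon=o(h^K)$, for $h/2\le|y|\le c$ we have
$$|f_\xi(x,y)-f_\xi(x,0)|\asymp|y|^K,\qquad|\partial_yf_\xi(x,y)|\asymp|y|^{K-1}.$$
So $f_\xi(x,\cdot)$ has the same finitely many critical points $y_k$ as $\zeta$. The image of Lebesgue measure under $f_\xi(x,\cdot)$ has density at most $C\sum_k|\cdot-f_\xi(x,y_k)|^{1/K-1}$.

By (B.5), each function $x\mapsto f_\xi(x,y_k)$ lies within $2^jt$ of $I$ on a set of length $O((2^jt)^s)$. Therefore
$$|\{f_\xi\in I\}|\le C\sum_{j\ge0}t\,(2^jt)^{1/K-1}(2^jt)^s\le Ct^{s+1/K}\le Ct^\alpha,$$
and (B.1) holds.

For a small constant $c$, the set $\Gamma$ contains all pairs $((x,y),(x',y'))$ such that:

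- $x$ lies in the middle half of a cell;
- $-x'$ lies in any cell of the same interval of generation $m$, at a relative position within $c$ of that of $x$;
- $|y|,|y'|\le c\,\epsilon^{1/K}$.

Hence $|\Gamma|\ge c\,l_m\epsilon^{2/K}\asymp\epsilon^\kappa$, and (B.3) gives the result.

**The ridge regime with $K=2$.** Here $\kappa=1$. The Morse function $f_0=\cos2\pi x+\cos2\pi y$ satisfies $|\{f_0\in I\}|\le C|I|\log(2/|I|)$ for $|I|\le1$. Tile $[\frac18,\frac38]^2$ by squares of side $h\asymp n^{-1/(2\beta+2)}$, and let $\psi_i$ be a copy of $\chi$ rescaled to fit the $i$th square.

On the tiled region $\partial_yf_\xi\le-c$, because $\epsilon/h\to0$. Since $\alpha<1$, (B.1) holds. For each $z$ in this region, the points $z'$ with $-\frac12<x'<0$ and $|f_0(z')-f_0(z)|\le\epsilon/2$ cover an area of at least $c\epsilon$, near the level curve through $(-x,y)$. So $|\Gamma|\ge c\epsilon$, and (B.3) gives $R_n\ge c\epsilon^2$. □

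### Proof of Theorem 11

Since $\alpha\le1/K$, increasing $\beta$ changes neither $K$ nor $\lambda$. This proves the first assertion.

(i) Use the functions $f_\pm$ of the point regime, with $h=(\tau\log n/n)^{1/(2\beta+2)}$ for a small $\tau>0$. The function $f_-$ is bounded in $C^{\beta'}$. So for small $c_0$ it defines an element of $\mathcal P_{\alpha,\beta'}$, while $f_+$ defines an element of $\mathcal P_{\alpha,\beta}$.

The right side of (B.4) is $\Delta_n=c_1(\tau\log n/n)^\rho$. Let $A=\{\mathcal E_-(r_n)\ge\Delta_n/2\}$. Markov's inequality gives $\mathbb P_-(A)=O(n^{-\delta})$. By (B.2) and the Cauchy–Schwarz inequality,
$$\mathbb P_+(A)^2\le n^{C\tau}\,\mathbb P_-(A),$$
which tends to $0$ if $C\tau<\delta$. Outside $A$, (B.4) gives $\mathcal E_+(r_n)\ge\Delta_n/2$. Hence $\mathbb E_+\mathcal E_+(r_n)\ge\Delta_n/4$ for large $n$.

(ii) Let $\hat\eta_1$ be the local polynomial estimator for smoothness $\beta$, with bandwidth $h=(\log n/n)^{1/(2\beta+2)}$. Let $\hat\eta_2$ be the estimator of Theorem 8 for smoothness $\beta'$. Put $\delta_n=Mh^\beta$, and let $\tilde\eta(z)$ be the projection of $\hat\eta_2(z)$ onto $[\hat\eta_1(z)-\delta_n,\hat\eta_1(z)+\delta_n]$.

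The regression functions of both classes lie in one $\beta$-Hölder ball. So by (4.1), for large $M$, this interval contains $\eta(z)$ with probability $1-O(n^{-2})$ on both classes. On that event,
$$|\tilde\eta(z)-\eta(z)|\le\min\{2\delta_n,\ |\hat\eta_2(z)-\eta(z)|\}.$$
By Theorem 7, the plug-in rule of $\tilde\eta$ has expected excess risk $O(\delta_n^{1+\kappa}+n^{-2})=O((\log n/n)^\rho)$ on $\mathcal P_{\alpha,\beta}$. The proof of Theorem 8 gives $O(n^{-\rho'})$ on $\mathcal P_{\alpha,\beta'}$. □

## References

[1] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *J. Mach. Learn. Res.*, 15:1653–1674, 2014.

[2] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

[3] V. Bogachev, E. Kosov and G. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.*, 370:4401–4432, 2018.

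[4] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

[5] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[6] J. Cheshire and S. Clémençon. Active bipartite ranking with smooth posterior distributions. arXiv:2602.24263, 2026.

[7] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36:844–874, 2008.

[8] S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In *Proceedings of ICML*, pages 441–448, 2011.

[9] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.*, 34:525–556, 2001.

[10] I. Glazer, Y. Hendel and S. Sodin. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.

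[11] M. Greenblatt. Stability of oscillatory integral asymptotics in two dimensions. arXiv:1112.4206, 2011.

[12] V. Karpushkin. A theorem concerning uniform estimates of oscillatory integrals when the phase is a function of two variables. *J. Soviet Math.*, 35:2809–2826, 1986.

[13] T. Kuwata. On log canonical thresholds of reducible plane curves. *Amer. J. Math.*, 121:701–721, 1999.

[14] G. Lei and L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185, 2023.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[16] D. H. Phong, E. M. Stein and J. Sturm. On the growth and stability of real-analytic functions. *Amer. J. Math.*, 121:519–554, 1999.

[17] S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electron. J. Statist.*, 7:1249–1271, 2013.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

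[19] A. Varchenko. Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.*, 10:175–196, 1976.

[20] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.
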